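# The Sharp Threshold for Secure Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Secure Group Testing* (SGT), a privately randomized pooling design must reveal $K$ defective items out of $N$ to a receiver who sees all the test outcomes, and hide them from an eavesdropper who sees a fraction $\delta<1$. Cohen, Cohen and Gurewitz determined the required number of tests for fixed $K$.

We determine it up to a factor $1+o(1)$ for every known $K\le N/2$, with noiseless non-adaptive tests. For $K=o(N/\log N)$ it is
$$\max\left\{\frac{\log\binom NK}{1-\delta},\ \frac{K\log K}{\ln 2}\right\}.$$
Thus, for $K=N^\theta$ with $0<\theta<1$, the secrecy capacity is $\min\{1-\delta,C\}$, where $C$ is the non-secure capacity, and secrecy is asymptotically free when $C\le1-\delta$. For $K$ proportional to $N$ we prove a different formula. Our schemes use correlated randomness across items, run in polynomial time, and leak exponentially little under every prior, even if the eavesdropper chooses her tests adaptively. With independent randomness for each item, we attain the displayed threshold under weak secrecy against random erasures.

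## I. Introduction

Group Testing (GT), introduced by Dorfman [1], finds $K$ defective items among $N$ by testing pools. A pool is positive exactly when it contains a defective. For non-adaptive tests and vanishing error probability, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2] and Bay, Price and Scarlett [3] showed that the required number of tests is asymptotically $\min\{N,T_0(N,K)\}$, where
$$T_0(N,K)=\max\left\{K\log\frac NK,\ \frac{K\log K}{\ln2}\right\}.$$

Test outcomes are often sensitive. A laboratory that processes only some of the pools can still clear every member of a negative pool. Cohen, Cohen and Gurewitz [4] therefore introduced SGT, an analogue of Wyner's wiretap channel [5] in which an eavesdropper, Eve, sees each outcome with probability $\delta$. They proved a lower bound of $(1-o(1))\log\binom NK/(1-\delta)$ tests. Their main theorem matches it for $K=O(1)$, using a bin of rows for each item and maximum likelihood decoding. They also obtained the correct order for $K=O(\log N)$. For general large $K$, their efficient decoder needs $\delta<1/2$ and about $K\log N/(1/2-\delta)$ tests.

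A sequel [6] studies private feedback, again with $K=O(1)$. Cryptographic [7] and differentially private [8] versions of GT have different objectives. To our knowledge, the SGT threshold for growing $K$ has remained open.

### Main Contribution

We find the threshold for all $K\le N/2$ and all fixed $\delta<1$, and attain it in polynomial time. The converse assumes only weak secrecy against the eavesdropper of [4]. The direct part gives semantic secrecy [9], also against an adaptive version of the eavesdropper of Ozarow and Wyner [10].

The answer is not, in general, $1/(1-\delta)$ times the non-secure threshold. When $K$ is large, exact recovery already needs more tests than there are bits in the defective set. The surplus can carry the randomness that confuses Eve.

Our construction has two layers. The first makes the outcomes deliver a random label, chosen by the mixer, together with the defective set. The second uses that label to permute the items. In the sublinear construction, each defective item delivers a few linear equations in the label. In the construction for very dense sets, the label is written in the arrangement of individual tests, empty pools and pools containing all items.

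Several ingredients come from earlier work. We use the design of [2] as a black box. Spreading a string linearly over the items so that $K$ pieces determine it appears in [6], where the string is a key that the receiver already holds. Here he must decode it. Our secrecy proof is in the spirit of the crooked leftover hash lemma [11]. It uses limited independence and a union bound, as Dodis, Sahai and Smith [12] do for adaptive adversaries. The converse in the linear regime builds on Aldridge's disguised items [13].

Section II gives the model and Section III the results. Sections IV and V prove the direct and converse parts. Section VI treats other channels to Eve, and Section VII treats independent bins. Section VIII concludes.

## II. Problem Formulation

Logarithms are in base 2, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. The number $K=K(N)$ is known to all, with $1\le K\le N/2$. We assume $K/N\to p\in[0,1/2]$, which can always be arranged by passing to subsequences. The constant $\delta\in[0,1)$ is fixed, and
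$$L=\log\binom NK .$$

The defective set $W$ is a random $K$-subset of $[N]$. As in [4], the mixer draws a matrix $\mathbf X\in\{0,1\}^{N\times T}$ independently of $W$. Its distribution, the *codebook*, is public. Its realization is known only to the mixer. The outcomes are
$$Y(t)=\bigvee_{j\in W}X_j(t),\qquad t\in[T].$$
The legitimate receiver, Bob, computes an estimate $\hat W(Y)$. He shares no secret with the mixer.

We consider two eavesdroppers, both computationally unbounded.

- The *erasure eavesdropper* of [4] sees $Z=(E,Y_E)$, where $E\subseteq[T]$ contains each test independently with probability $\delta$.
- An *adaptive eavesdropper* reads at most $\delta T$ outcomes. She chooses each position using the codebook, her own coins and the outcomes read so far. Her entire view is $Z$.

**Definition 1.** A sequence of schemes is *reliable* if $P_e=P(\hat W\ne W)\to0$ for uniform $W$. It is *weakly secure* if $I(W;Z)/T\to0$ for uniform $W$. It is *semantically secure* if $I(W;Z)\to0$ uniformly over all distributions of $W$.

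Semantic security implies the strong security of [4], which is the case of uniform $W$.

## III. Main Results

Define
$$T_1=\max\left\{\frac L{1-\delta},\ \frac{K\log K}{\ln2}\right\}.$$
Since $K\log(N/K)\le L\le K\log N$, we have
$$\tfrac12\log N\le T_1/K=O(\log N).\tag{1}$$
For $\tau\ge1$, let $q(p,\tau)=\min\{\frac12,\,1-\frac{1-p}\tau\}$, and define
$$\tau^*=\min\big\{\tau\ge1:\ (1-\delta)\,\tau\,h(q(p,\tau))\ge h(p)\big\}.\tag{2}$$
The function $\tau h(q(p,\tau))$ is jointly continuous. It is strictly increasing in $\tau$, with derivative $\log(1/q(p,\tau))\ge1$ for $\tau>1$. The threshold is
$$T_s=\min\{T_1,\ \tau^*N\}.$$
If $p=0$, then $\tau^*=1$, and $T_s=T_1$ for large $N$ whenever $K=o(N/\log N)$. If $p>0$, then $T_s=\tau^*N$ for large $N$.

### A. Direct (Sufficiency)

**Theorem 1.** For every $\varepsilon>0$ there are $c>0$ and, for all large $N$, an SGT scheme with $T\le(1+\varepsilon)T_s$ tests such that:

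1. $\max_S P(\hat W\neq S\mid W=S)\to0$.
2. $I(W;Z)\le2^{-cT}$ for every distribution of $W$, for the erasure eavesdropper and for every adaptive eavesdropper.
3. The codebook has a description of size polynomial in $N$. Given it, the mixer and Bob run in time polynomial in $N$.

The proof is in Section IV. It also draws a suitable codebook in polynomial time, with probability $1-o(1)$. The polynomials may depend on $\varepsilon$, $\delta$ and $p$.

### B. Converse (Necessity)

**Theorem 2.** Every reliable sequence of schemes that is weakly secure against the erasure eavesdropper has $T\ge(1-o(1))T_s$.

For $p=0$ this combines known lower bounds [2]–[4]. The case $p>0$ needs a further argument, given in Section V.

### C. Secrecy Capacity in SGT

The two theorems determine the largest achievable limit $C_s$ of $L/T$.

**Corollary 1.** For $K=\Theta(N^\theta)$ with $0<\theta<1$, under either weak or semantic secrecy,
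$$C_s=\min\left\{1-\delta,\ \frac{1-\theta}\theta\ln2\right\}=\min\{1-\delta,\ C\},$$
where $C=\min\{1,\frac{1-\theta}{\theta}\ln2\}$ is the non-secure capacity.

For $\delta>0$, the identity $C_s=(1-\delta)C$, proved in [4] for fixed $K$, therefore holds exactly when $\theta\le\ln2/(1+\ln2)$. Secrecy is asymptotically free when $\theta\ge\ln2/(1-\delta+\ln2)$.

For example, let $\theta=1/2$ and $\delta=0.3$. The efficient scheme of [4] uses about $5K\log N$ tests. Theorem 1 uses about $0.72K\log N$, which are needed even without an eavesdropper.

In the linear regime, secrecy has a cost again. For $p>0$, we have $\tau^*=h(p)/(1-\delta)$ if this quantity is at least $2(1-p)$. Otherwise, for $\delta>0$, $\tau^*$ strictly exceeds both earlier lower bounds, $1$ and $h(p)/(1-\delta)$.

### D. Independent Bins

The model allows the rows of $\mathbf X$ to be dependent, and Theorem 1 uses this freedom. In the code of [4], each item instead picks a uniform row from its own public bin, independently of the others. We call this a *binning scheme*. It suits applications in which the items cannot coordinate.

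**Theorem 3.** For every $\varepsilon>0$ there is a reliable sequence of binning schemes, with bins of polynomial size and polynomial-time decoding, such that for large $N$
$$T\le(1+\varepsilon)T_1,\qquad I(W;Z)\le\varepsilon T,$$
for uniform $W$ and the erasure eavesdropper.

Letting $\varepsilon\to0$ slowly gives weakly secure binning schemes with $(1+o(1))T_1$ tests, for which we make no running-time claim. By Theorem 2, this is optimal whenever $T_1\le N$.

## IV. Code Construction and a Proof for Theorem 1

We use the following known result on non-secure GT.

**Proposition 1** ([2, Theorems 1.1 and 1.2], [3, Corollary 2.1]). Let the defective set be a uniform $K$-subset of $[n]$, and let the decoder know the matrix.

(a) Fix $\alpha,\eta>0$ and let $K\le n^{1-\alpha}$. There is a random design with at most $(1+\eta)T_0(n,K)$ tests, sampled and decoded in time polynomial in $n$, whose error probability tends to zero.

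(b) For $K\le n/2$, vanishing error probability requires at least $(1-o(1))\min\{n,T_0(n,K)\}$ tests.

The theorem in [2] is stated for $K=\lceil n^\theta\rceil$ with fixed $\theta\in(0,1)$. For completeness, Appendix A derives all of (a) from that case.

A *labelled design* is a family of $N\times T$ matrices $\mathbf X_r$, indexed by $r\in\{0,1\}^\kappa$, together with a decoder $D$. Let $y_r(U)$ be the outcome vector of $\mathbf X_r$ when $U$ is defective. For an independent uniform label $R$ and uniform $K$-set $U$, put
$$Y^\circ=y_R(U),\qquad e=P\big(D(Y^\circ)\ne(R,U)\big).$$

A *decision tree of depth $d$* adaptively reads exactly $d$ distinct coordinates of a vector in $\{0,1\}^T$. Its leaves are subcubes, that is, sets obtained by fixing some coordinates. They partition $\{0,1\}^T$.

**Definition 2.** A sequence of labelled designs is *good* if $e\to0$, $L=O(T)$, both $r\mapsto\mathbf X_r$ and $D$ take time polynomial in $N$, and there are constants $\delta'\in(\delta,1)$ and $\xi>0$ such that, for large $N$:

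$(*)$ Every decision tree of depth $\lfloor\delta'T\rfloor$ has a set $\Lambda$ of at most $2^{\kappa-\xi T}$ leaves whose union contains $Y^\circ$ with probability at least $1-2^{-\xi T}$.

Note that $(*)$ forces $\kappa\ge\xi T$. We first turn any good design into an SGT scheme with the same number of tests. Subsections C and D then construct good designs.

*1) Codebook Generation.* Let $\mathcal F$ consist of the following functions of $(r,U)$: the indicator of $D(y_r(U))\ne(r,U)$, and the indicator of $y_r(U)\in A$ for each of the $3^T$ subcubes $A$. Let $s$ be the least even integer with
$$s\ge\log|\mathcal F|+L+T+3,$$
so that $s=O(T)$. Draw a uniform polynomial $g$ of degree less than $s$ over the field with $2^{N^2+\kappa}$ elements. Identify labels with distinct field elements, and field elements with the integers $0,\dots,2^{N^2+\kappa}-1$. Let $\pi_r$ be the permutation of $[N]$ with lexicographic rank $g(r)\bmod N!$. Publish the design and $g$.

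*2) Testing.* The mixer draws a uniform label $r$ and gives item $j$ row $\pi_r(j)$ of $\mathbf X_r$. If $S$ is defective, the outcome is $y_r(\pi_r(S))$.

*3) Decoding at the Legitimate Receiver.* Bob computes $(\hat r,\hat U)=D(Y)$ and outputs $\pi_{\hat r}^{-1}(\hat U)$.

All three steps take polynomial time. For $f\in\mathcal F$ and a $K$-set $S$, write
$$f^S=2^{-\kappa}\sum_rf(r,\pi_r(S)),\qquad f^\circ=\mathbb Ef(R,U).$$

**Lemma 1.** With probability at least $1-2^{-T}$ over $g$, all $f\in\mathcal F$ and all $S$ satisfy
$$|f^S-f^\circ|\le2\sqrt{s2^{-\kappa}f^\circ}+4s2^{-\kappa}.\tag{3}$$
This holds for any finite family $\mathcal F$ of $[0,1]$-valued functions fixed before $g$ is drawn, with $s$ defined as above.

*Proof.* The permutations $\pi_r$ are $s$-wise independent. Each is within total variation distance $N!/2^{N^2+\kappa}\le2^{-\kappa}$ of uniform. Hence $\mu=\mathbb E_gf^S$ satisfies $|\mu-f^\circ|\le2^{-\kappa}$.

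Bellare and Rompel [14] proved that a sum $\Sigma$ of $s$-wise independent $[0,1]$-valued variables, for even $s\ge4$ and $a>0$, satisfies
$$P(|\Sigma-\mathbb E\Sigma|>a)\le8\left(\frac{s\,\mathbb E\Sigma+s^2}{a^2}\right)^{s/2}.$$
Take $\Sigma=2^\kappa f^S$ and $a=2\sqrt{s\,\mathbb E\Sigma+s^2}$. Except with probability $8\cdot2^{-s}$,
$$|f^S-\mu|\le2\sqrt{s2^{-\kappa}\mu}+2s2^{-\kappa}.$$
Replacing $\mu$ by $f^\circ$ on both sides costs at most $(2\sqrt s+1)2^{-\kappa}\le2s2^{-\kappa}$. A union bound over the $|\mathcal F|2^L$ pairs $(f,S)$ completes the proof. ∎

Fix a polynomial $g$ satisfying (3).

### A. Reliability

Bob is correct whenever $D$ returns $(r,\pi_r(S))$. Applying (3) to the error indicator gives, for every $S$,
$$P(\hat W\ne S\mid W=S)\le e+2\sqrt{s2^{-\kappa}}+4s2^{-\kappa}\to0 .$$

### B. Information Leakage at the Eavesdropper

Fix any decision tree of depth $d=\lfloor\delta'T\rfloor$, which may depend on $g$. Let $P_S$ be the law of the leaf reached when $W=S$, and $P^\circ$ the law of the leaf containing $Y^\circ$. By $(*)$, (3) and the Cauchy–Schwarz inequality,
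$$
\begin{aligned}
\|P_S-P^\circ\|_{TV}&=\sum_A\big(P^\circ(A)-P_S(A)\big)_+\\
&\le2^{-\xi T}+\sum_{A\in\Lambda}\Big(2\sqrt{s2^{-\kappa}P^\circ(A)}+4s2^{-\kappa}\Big)\\
&\le2^{-\xi T}+2\sqrt{s2^{-\xi T}}+4s2^{-\xi T}.
\end{aligned}
$$
For large $N$ this is at most $\gamma=2^{-\xi T/3}$. Every mixture of the $P_S$ is then also within $\gamma$ of $P^\circ$.

Two laws on at most $2^T$ points, at distance at most $\gamma\le1/2$, have entropies differing by at most $\gamma T+h(\gamma)$. This is Fano's inequality applied to a maximal coupling. Hence, for every distribution of $W$,
$$I(W;\text{leaf})\le2\gamma T+2h(\gamma)=2^{-\Omega(T)}.\tag{4}$$

Given her coins, an adaptive eavesdropper's view is a function of the leaf of such a tree, so (4) applies to her. It also applies to the erasure eavesdropper given any $E$ with $|E|\le d$. The event $|E|>d$ has probability $2^{-\Omega(T)}$, and on it she learns at most $T$ bits. Thus every good design yields properties 1–3 of Theorem 1.

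From now on assume $\varepsilon\le1$.

### C. A Good Design with $(1+\varepsilon)T_1$ Tests

Let $T=\lfloor(1+\varepsilon)T_1\rfloor$. Choose $\eta\in(0,\varepsilon)$ so small that
$$(1+\eta)\left(\frac{1-\delta}{1+\varepsilon}+\delta+4\eta\right)<1,$$
and set
$$\kappa=\lceil(\delta+2\eta)T\rceil,\qquad m=\lceil(\delta+3\eta)T/K\rceil,\qquad n=N2^m .$$
By (1), $K=o(T)$ and $N^{1+\eta}\le n\le N^{O(1)}$. For large $N$,
$$K\log\frac nK\le L+(\delta+3\eta)T+K\le\left(\frac{1-\delta}{1+\varepsilon}+\delta+4\eta\right)T .$$
Also $(1+\eta)K\log K/\ln2\le T$. Therefore $(1+\eta)T_0(n,K)\le T$. Proposition 1(a) supplies an $n\times T$ design $\mathbf B$ with vanishing error probability, after repeating tests if necessary.

Index the rows of $\mathbf B$ by $[N]\times\mathbb F_2^m$ through a uniformly random bijection. Draw independent uniform matrices $\mathbf A_1,\dots,\mathbf A_N\in\mathbb F_2^{m\times\kappa}$. Row $u$ of $\mathbf X_r$ is row $(u,\mathbf A_ur)$ of $\mathbf B$. Then $y_r(U)$ is the outcome of $\mathbf B$ on the $K$-set
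$$\{(u,\mathbf A_ur):u\in U\}.$$

Because of the random bijection, this is a uniform set of $K$ rows, independent of $\mathbf B$. The decoder of $\mathbf B$ therefore recovers it with probability $1-o(1)$. Its first coordinates give $U$. Its second coordinates give $Km$ linear equations in $r$, with a uniform coefficient matrix. This matrix has a nonzero kernel with probability at most $2^{\kappa-Km}\le2^{1-\eta T}$. Otherwise, Gaussian elimination finds $r$.

Thus $\mathbb Ee\to0$ over the choice of $\mathbf B$, the bijection and the $\mathbf A_u$. By Markov's inequality, $e=o(1)$ with probability $1-o(1)$.

Finally, take $\delta'=\delta+\eta$. A tree of depth $\lfloor\delta'T\rfloor$ has at most $2^{\kappa-\eta T}$ leaves in total, so $(*)$ holds with $\xi=\eta$.

### D. A Good Design with $(1+\varepsilon)\tau^*N$ Tests

First let $p\in(0,1/2]$ and $\tau>1$ be rational, put $q=q(p,\tau)$, and suppose that
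$$(1-\delta)\tau h(q)>h(p).\tag{5}$$
We construct good designs with $N=T/\tau$ and $K=pN$, for all large $T$ divisible by a suitable constant.

Consider the memoryless channel with inputs $0,1,\star$ that leaves $0$ and $1$ unchanged and replaces $\star$ by a Bernoulli$(p)$ bit. Use the input distribution
$$P(\star)=\frac1\tau,\qquad P(1)=q-\frac p\tau,\qquad P(0)=1-q-\frac{1-p}\tau .$$
These numbers are nonnegative by the definition of $q$. The output is Bernoulli$(q)$, and the mutual information is
$$I_0=h(q)-h(p)/\tau>\delta h(q).$$
Choose $\delta'\in(\delta,1)$ and $\zeta>0$ with $\delta'h(q)+3\zeta\le I_0$.

Let $Q$ be the i.i.d. Bernoulli$(q)$ law on $\{0,1\}^T$. Call a leaf $A$ of a tree of depth $\lfloor\delta'T\rfloor$ *light* if $Q(A)<2^{-(\delta'h(q)+\zeta)T}$. Under $Q$, the bits read by any tree are i.i.d. Hoeffding's inequality therefore bounds the total $Q$-mass of the light leaves by $2^{-c_1T}$, where $c_1>0$ depends only on $q,\delta',\zeta$. Set $\eta=\min\{\zeta,c_1/2\}$.

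*The channel code.* We need a code for this channel with $\kappa\ge(I_0-\eta)T$ message bits, all words of composition exactly $P$, polynomial-time encoding and decoding, and error probability $2^{-\Omega(T)}$. Forney's concatenation [15] provides one, as follows.

For some $\alpha>0$, there are binary codes of every large length and rate at least $1-\eta/3$ that are encoded in polynomial time and correct a fraction $\alpha$ of errors in polynomial time [15], [16]. Use one as the outer code. The constant composition coding theorem [17] gives an inner code of constant length, composition $P$, rate at least $I_0-\eta/3$ and maximal error probability at most $\alpha/2$. We may take its size to be a power of two. More than a fraction $\alpha$ of the inner blocks fail with probability $2^{-\Omega(T)}$, as required.

*The design.* To form $\mathbf X_r$, read the codeword of $r$. A symbol $0$ is an empty pool, a symbol $1$ is the pool of all items, and the $j$-th of the $N$ stars is the pool $\{j\}$. Then $y_r(U)$ is the codeword with its stars replaced by the indicator vector of $U$. The decoder finds $r$ with the channel decoder and reads $U$ from the star positions.

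Since
$$2^L\ge2^{Nh(p)}/(N+1),\tag{6}$$
the law of the indicator vector of $U$ is at most $N+1$ times the i.i.d. Bernoulli$(p)$ law. Hence $e\le(N+1)2^{-\Omega(T)}=2^{-\Omega(T)}$.

*Property $(*)$.* Let $\Lambda$ be the set of leaves that are not light. Then
$$|\Lambda|\le2^{(\delta'h(q)+\zeta)T}\le2^{\kappa-\zeta T}.$$
Every possible outcome $y$ has weight exactly $qT$, so $Q(y)=2^{-Th(q)}$. At most one pair $(r,U)$ with outcome $y$ is decoded correctly. By (6),
$$P\big(Y^\circ=y,\ D\text{ is correct}\big)\le2^{-\kappa-L}\le(N+1)2^{\eta T}Q(y).$$
Thus $Y^\circ$ lies in a light leaf with probability at most $e+(N+1)2^{-c_1T/2}=2^{-\Omega(T)}$. The design is good.

*General $N$ and $K$.* Now let $K/N\to p\in[0,1/2]$. Choose a rational $\tau\in(\tau^*,(1+\varepsilon/3)\tau^*)$. By strict monotonicity and continuity, there is a rational $p'\in(0,1/2]$ for which (5) holds and
$$\max\left\{\frac p{p'},\frac{1-p}{1-p'}\right\}<1+\frac\varepsilon3 .$$
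For large $N$, there is therefore an admissible size $N'\le(1+\varepsilon/3)N$ with $p'N'\ge K$ and $(1-p')N'\ge N-K$.

Run the SGT scheme for $(N',p'N')$, adding $p'N'-K$ fictitious defective items and enough fictitious non-defective ones. The latter are omitted from all pools. Any pool containing a fictitious defective is replaced by the pool of all real items, which is positive since $K\ge1$. The outcomes are unchanged. Properties 1 and 2 hold for every set and every prior, so they are inherited. The number of tests is $\tau N'\le(1+\varepsilon)\tau^*N$.

Using Subsection C when $T_1\le\tau^*N$, and Subsection D otherwise, proves Theorem 1. ∎

## V. Converse (Necessity)

Let $W$ be uniform, and put $\bar q=\frac1T\sum_tP(Y(t)=1)$. We begin with the entropy argument of [4], keeping track of $\bar q$. By Fano's inequality, the independence of $E$ from $(W,Y)$, and the concavity of $h$,
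$$
\begin{aligned}
(1-P_e)L-1&\le I(W;Y)\le I(W;Z)+H(Y_{[T]\setminus E}\mid E)\\
&\le o(T)+(1-\delta)\sum_tH(Y(t))\le o(T)+(1-\delta)Th(\bar q).
\end{aligned}\tag{7}
$$
In particular, $T\ge(1-o(1))L/(1-\delta)$.

Some realization of $\mathbf X$ has error probability at most $P_e$. Proposition 1(b) therefore gives $T\ge(1-o(1))\min\{N,T_0(N,K)\}$. Together, these bounds prove Theorem 2 for $p=0$.

For $p>0$, we show that almost every item must be tested alone, which limits $\bar q$. The next lemma adapts the argument of [13], with a two-round exposure as in [2], [3].

**Lemma 2.** Let $p>0$ and fix $C_0,\beta>0$. There is $c_2>0$ such that the following holds for large $N$. If a fixed matrix has at most $C_0N$ tests, and at least $\beta N$ items are never tested alone, then every decoder errs with probability at least $c_2$.

*Proof.* Let $J$ be the set of these items, and let $w_t$ be the size of pool $t$. Let $S_0$ contain each item independently with probability $p/2$. Call $j$ *covered* if every pool containing $j$ meets $S_0\setminus\{j\}$. Increasing events of independent variables are positively correlated (Harris's inequality), so
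$$\sum_{j\in J}-\ln P(j\text{ is covered})\le\sum_{t:\,w_t\ge2}-w_t\ln\big(1-(1-p/2)^{w_t-1}\big)\le a_pC_0N.$$
Here $a_p<\infty$ is the supremum of the summand over integers $w_t\ge2$. At least $\beta N/2$ items are therefore each covered with probability at least $\exp(-2a_pC_0/\beta)$.

Whether $j$ is covered is independent of whether $j\in S_0$. Hence the set $J'$ of covered items outside $S_0$ has expected size at least $2c_0N$, for a constant $c_0>0$. It follows that $P(|J'|\ge c_0N)\ge c_0$. Also, $|S_0|\le3K/4$ with probability $1-o(1)$.

Complete $S_0$ to a $K$-set $W$ by adding uniformly chosen items, drawing $W$ afresh if $|S_0|>K$. Then $W$ is uniform. On the two events above, at least $K/4=\Omega(N)$ items are added and at least $N/2$ are left out. So, with conditional probability $1-o(1)$, there are $u\in J'\cap W$ and $v\in J'\setminus W$.

Exchanging $u$ for $v$ changes no outcome, because every pool containing either of them meets $S_0$. Thus a fraction at least $c_0-o(1)$ of the $K$-sets share their outcome with another $K$-set. Any decoder errs on at least half of these. ∎

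Suppose that Theorem 2 fails for some $p>0$. Then $T/N\to\tau<\tau^*$ along a subsequence. Let $\nu(\mathbf X)$ count the items never tested alone. Since $\mathbf X$ is independent of $W$, Lemma 2 gives
$$P_e\ge c_2\,P(\nu(\mathbf X)\ge\beta N)$$
for each fixed $\beta>0$. Hence $\mathbb E\nu(\mathbf X)=o(N)$, and in particular $\tau\ge1$.

The expected number of negative tests is at least
$$(1-K/N)\big(N-\mathbb E\nu(\mathbf X)\big)=(1-p)N-o(N).$$
Therefore $\bar q\le1-(1-p)/\tau+o(1)$, and $h(\bar q)\le h(q(p,\tau))+o(1)$. Dividing (7) by $N$ and taking limits gives
$$h(p)\le(1-\delta)\tau h(q(p,\tau)).$$
By (2), this contradicts $\tau<\tau^*$. Theorem 2 follows. ∎

## VI. Noisy Observation at the Eavesdropper

Other memoryless channels to Eve were considered in [4] under weak secrecy. Lemma 1 gives semantic secrecy for them as well. Call a binary-input channel *symmetric* if an involution of its output alphabet exchanges its two conditional laws.

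**Theorem 4.** Let Eve observe $Y$ through a fixed memoryless channel $\Gamma$ with finite output alphabet and capacity $\delta<1$. Then the conclusions of Theorem 1 hold against this eavesdropper with $T\le(1+\varepsilon)T_1$. If $\Gamma$ is symmetric and $K=o(N/\log N)$, then reliability and weak secrecy require $T\ge(1-o(1))T_1$.

*Proof.* Use the design of Section IV-C. Discard output letters that never occur, and let $Q_\Gamma$ be the capacity-achieving output law. It has full support and satisfies $D_{KL}(\Gamma(\cdot|y)\|Q_\Gamma)\le\delta$ for $y=0,1$ [17].

For each output word $z$, put $\omega_z=2^{(\delta+\eta)T}Q_\Gamma^T(z)$. Add to $\mathcal F$ the function $f_z(r,U)$ that equals $\Gamma^T(z|y_r(U))/\omega_z$ when this ratio is at most $1$, and equals $0$ otherwise. We still have $s=O(T)$.

The measure $(\omega_zf_z^S)_z$ lies below the law of $Z$ given $W=S$. The measure $(\omega_zf_z^\circ)_z$ lies below the output law for input $Y^\circ$. By Hoeffding's inequality, each omits mass $2^{-\Omega(T)}$. Since $\sum_z\omega_z\le2^{\kappa-\eta T}$ and $\sum_z\omega_zf_z^\circ\le1$, inequality (3) and Cauchy–Schwarz give
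$$\sum_z\omega_z|f_z^S-f_z^\circ|\le2\sqrt{s2^{-\eta T}}+4s2^{-\eta T}.$$
The argument for (4), on an alphabet of size $2^{O(T)}$, now gives $I(W;Z)\le2^{-\Omega(T)}$.

For the converse, $H(Y(t)|Z(t))$ is a concave function of $P(Y(t)=1)$, symmetric about $1/2$. Its maximum is therefore $1-\delta$. Thus $I(W;Y)\le I(W;Z)+(1-\delta)T$, and the proof for $p=0$ in Section V applies. ∎

## VII. Independent Bins and a Proof for Theorem 3

We keep the bins of [4], but fill them with the rows of an optimal non-secure design. The leakage proof is a moment argument of the kind used for channel resolvability [18]. It needs the following form of the Nisan–Zuckerman principle that sampling coordinates preserves entropy rate [19], proved in Appendix B.

**Lemma 3.** There is an absolute constant $a$ such that, for all $\mathcal Y\subseteq\{0,1\}^T$ and $0<\lambda\le1/2$,
$$\mathbb E_E\sum_{y\in\mathcal Y}\big|\{y'\in\mathcal Y:y'_E=y_E\}\big|^\lambda\le2^{a\lambda^2T}|\mathcal Y|^{1+\lambda(1-\delta)}.$$

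### A. Construction and Reliability

Put $\eta=\varepsilon/3$ and
$$x=T_1/K,\qquad M=\lceil2^{\delta x}\rceil,\qquad n=2K\lceil2^x\rceil,\qquad T=\lfloor(1+\eta)T_1\rfloor.$$
Since $N/K\le2^{(1-\delta)x}$, we have $NM\le n$. Moreover, $\max\{4K,K^2\}\le n\le N^{O(1)}$ and $T_0(n,K)=(1+o(1))T_1$. Proposition 1(a) gives a fixed $n\times T$ matrix with error probability $e=o(1)$. Write $y(V)$ for its outcome on a $K$-set $V$, and $\mathcal G$ for the family of correctly decoded sets.

Draw a uniform injection $\sigma:[N]\times[M]\to[n]$. The bin of item $j$ holds rows $\sigma(j,1),\dots,\sigma(j,M)$, and the item picks a uniform $r_j\in[M]$. The defective items use the rows
$$V=\{\sigma(j,r_j):j\in W\}.$$
Bob decodes $V$ and outputs the bins it meets. Averaged over $\sigma$, the set $V$ is uniform, so his error probability is at most $e$.

### B. Information Leakage at the Eavesdropper

Let $G$ be the indicator of $V\in\mathcal G$. For $r'\in[M]^W$, let $V(r')$ be the corresponding set of rows, and define
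$$\Phi=M^{-K}\big|\{r':V(r')\in\mathcal G,\ y(V(r'))_E=Y_E\}\big|.$$
When $G=1$, this is the probability of the realized pair $(Y_E,G)$ given $(\sigma,W,E)$. Consequently,
$$H(Y_E\mid\sigma,W,E)\ge(1-e)\,\mathbb E[-\log\Phi\mid G=1]-1.\tag{8}$$

For $J\subseteq V$, let $c_J$ count the sets $V'\in\mathcal G$ with $V'\supseteq J$ and $y(V')_E=Y_E$. Put $n_i=\binom{n-i}{K-i}$.

Condition on $W$, $E$, and the values $r_j$ and $\sigma(j,r_j)$ for $j\in W$. If $|J|=i$, at most $M^{K-i}$ choices of $r'$ retain exactly the rows $J$ of $V$. For each of them, $V(r')\setminus J$ is a uniform $(K-i)$-subset of $[n]\setminus V$. Since $n\ge4K$, there are $\binom{n-K}{K-i}\ge2^{-K}n_i$ such subsets. The conditional mean of $\Phi$ is therefore at most
$$2^K\sum_{J\subseteq V}\frac{c_J}{M^{|J|}n_{|J|}}.$$
The map $u\mapsto u^\lambda$ is concave and subadditive, so
$$\mathbb E[G\Phi^\lambda]\le2^{\lambda K}\sum_{i=0}^K\binom Ki(M^in_i)^{-\lambda}\,\mathbb E[Gc_{J_i}^\lambda],\tag{9}$$
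where $J_i$ is a uniform $i$-subset of $V$.

Given $J_i$, the set $V$ is uniform among its $n_i$ supersets of size $K$. Those in $\mathcal G$ have distinct outcomes. Applying Lemma 3 to this set of outcomes gives
$$\mathbb E[Gc_{J_i}^\lambda]\le2^{a\lambda^2T}n_i^{\lambda(1-\delta)}.$$
Since $n_i\ge(n/K)^{K-i}\ge2^{x(K-i)}$, we have $M^in_i^\delta\ge2^{\delta T_1}$ for every $i$. Thus (9) yields
$$\mathbb E[G\Phi^\lambda]\le2^{2K+a\lambda^2T-\lambda\delta T_1}.$$

Take $\lambda=\sqrt{K/T}$, which tends to zero by (1). For $e\le1/2$, Jensen's inequality and (8) give
$$H(Y_E\mid\sigma,W,E)\ge(1-e)\left(\delta T_1-\frac{2K+1}\lambda-a\lambda T\right)-1=\delta T_1-o(T).$$
As $H(Y_E\mid\sigma,E)\le\delta T$, for large $N$ we obtain
$$I(W;Z\mid\sigma)\le\delta(T-T_1)+o(T)\le\eta T .$$
By Markov's inequality, the leakage exceeds $\varepsilon T$ for at most a third of the injections. The error probability exceeds $\sqrt e$ for at most a fraction $\sqrt e$ of them. Any remaining injection proves Theorem 3. ∎

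## VIII. Conclusions

For noiseless non-adaptive tests and known $K\le N/2$, SGT requires $(1+o(1))T_s$ tests. The threshold is the same for weak and semantic secrecy, and it can be approached in polynomial time, even against an adaptive eavesdropper. For independent bins we proved only weak secrecy. We leave open the threshold for strong secrecy with independent rows when $K$ grows polynomially, as well as the case of noisy outcomes at Bob.

## Appendix A: Proof of Proposition 1(a)

Theorem 1.2 of [2] gives, for fixed $\theta\in(0,1)$ and $\eta>0$, a random design for $k=\lceil n'^\theta\rceil$ defectives among $n'$ items. It has at most $(1+\eta)T_0(n',k)$ tests, a polynomial-time decoder and vanishing error probability. The design is an explicit spatially coupled random graph and can be sampled in polynomial time. Fix a small $\theta_0>0$.

*Case $K\ge n^{\theta_0}$.* Fix a small $\beta\le\theta_0/2$, and let $\theta$ be the largest multiple of $\beta$ not exceeding $\log K/\log n$. Only finitely many values of $\theta$ occur. Put $n'=\lfloor K^{1/\theta}\rfloor$. Then
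$$\lceil n'^\theta\rceil=K,\qquad n\le n'\le n^{1+2\beta/\theta_0}.$$
Since $\log(n/K)\ge\alpha\log n$, we have $T_0(n',K)\le(1+2\beta/(\alpha\theta_0))\,T_0(n,K)$. Embed $[n]$ in $[n']$ uniformly at random and use the design for $n'$.

*Case $K<n^{\theta_0}$.* We use a standard Bloom-filter reduction. Let $b$ be the least positive integer with $(Kb)^{2b}\ge n^{1+\eta}$, and put $k=Kb$ and $n'=k^3$. Then $k\to\infty$, $b=O(\log n)$, and $b\ge1/(4\theta_0)$ for large $n$. For small $\theta_0$, the minimality of $b$ gives
$$2b\log k\le\frac{b\log b}{(b-1)\log(b-1)}(1+\eta)\log n\le(1+\eta)^2\log n.$$
Hence
$$T_0(n',k)=2k\log k\le\frac{(1+\eta)^2}{1-\theta_0}\,K\log\frac nK .$$

Take the design for $(n',k)$, for which $\theta=1/3$. Give each item $b$ independent uniform elements of $[n']$, and let its row be the OR of their rows. With probability at least $1-1/k$, the defective items hold $k$ distinct elements. These then form a uniform $k$-set, which is recovered with probability $1-o(1)$.

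Declare an item defective if all its elements lie in the recovered set. The probability that some non-defective item has all its elements in the true set is at most $n(k/n')^b\le n^{-\eta}$.

Taking $\eta$, then $\theta_0$, then $\beta$ small enough proves the claim. ∎

## Appendix B: Proof of Lemma 3

The left side equals
$$F(\mathcal Y)=\mathbb E_E\sum_z|\{y\in\mathcal Y:y_E=z\}|^{1+\lambda}.$$
We use induction on $T$. The cases $T=0$ and $\mathcal Y=\emptyset$ are immediate.

Split $\mathcal Y$ by its first coordinate into $\mathcal Y_0,\mathcal Y_1\subseteq\{0,1\}^{T-1}$, of sizes $u|\mathcal Y|$ and $(1-u)|\mathcal Y|$. Condition on whether $1\in E$, and use Minkowski's inequality when $1\notin E$:
$$F(\mathcal Y)\le\delta\big(F(\mathcal Y_0)+F(\mathcal Y_1)\big)+(1-\delta)\Big(F(\mathcal Y_0)^{\frac1{1+\lambda}}+F(\mathcal Y_1)^{\frac1{1+\lambda}}\Big)^{1+\lambda}.$$
Let $\psi(v)=u^{1+v}+(1-u)^{1+v}$. By induction, the right side is at most $2^{a\lambda^2(T-1)}|\mathcal Y|^{1+\lambda(1-\delta)}$ times
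$$\delta\,\psi\big(\lambda(1-\delta)\big)+(1-\delta)\,\psi\Big(-\frac{\lambda\delta}{1+\lambda}\Big)^{1+\lambda}.\tag{10}$$

Because $\sqrt u\,\ln^2u$ is bounded on $(0,1]$, Taylor's theorem gives $\psi(v)=1-v\,h(u)\ln2+O(v^2)$, uniformly in $u\in[0,1]$ and $|v|\le1/2$. Therefore (10) equals
$$\delta\big(1-\lambda(1-\delta)h(u)\ln2\big)+(1-\delta)\big(1+\lambda\delta h(u)\ln2\big)+O(\lambda^2)=1+O(\lambda^2),$$
with an absolute implied constant. This is at most $2^{a\lambda^2}$ for a suitable $a$. ∎
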